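# Stability switching under thermal damping in an irreversible port-Hamiltonian tubular reactor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou (2026a) regulates an irreversible port-Hamiltonian tubular reactor by a monotone jacket feedback whose relative-energy dissipation increases with the gain. This paper determines how the stability of the linearized closed loop can depend on that gain when the reactor constants and the stationary profile are free. A set is the set of non-stabilizing constant gains of some reactor if and only if it is a finite union of compact intervals, single points included. On a bounded range of gains, the growth rate can approximate any continuous function of the mean gain. The feedback can therefore destabilize a stable profile, and a sufficient condition that persists under increasing gain can miss an arbitrarily long interval of stabilizing gains. The examples have one first-order reaction, high activation energy, large exothermicity, strong axial conduction, and weak dispersion. A second construction, with a large jacket coefficient, gives arbitrarily many stability switches for any prescribed Péclet numbers.

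## 1. Introduction

Non-isothermal tubular reactors can have multiple steady states and sustained oscillations (Heinemann and Poore, 1981; Jensen and Ray, 1982). Hastir et al. (2021) give stability and instability conditions for equal Péclet numbers. Thermodynamic control designs use an availability function as a storage and add dissipation through the actuators (Alonso and Ydstie, 2001).

Zhou (2026a) applies this approach to the boundary-controlled irreversible port-Hamiltonian reactor of Zhou (2026b). The jacket temperature is corrected by a bounded monotone function of the local temperature error, with slope $\gamma(z)\ge0$. If a bulk–boundary dissipation functional $\mathfrak D_\gamma$ is coercive, the linearized closed loop decays exponentially (Assumption 1 and Theorem 13 there). Since $\mathfrak D_\gamma$ increases with $\gamma$, every gain above a certified gain is also certified.

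For a stirred tank with one first-order reaction, stability itself has this property, because the gain lowers the trace of the Jacobian and raises its determinant. For general linear plants, the stabilizing gains can form several intervals (see Bu et al., 2019). The bifurcation studies cited above do not settle the matter for a tubular reactor. There the stationary profile moves with the parameters, whereas feedback leaves it fixed.

The difficulty is that the reactor cannot be assigned an arbitrary transfer function. It has two thermochemical fields, constant material parameters, and one design function, the stationary jacket profile. Its reaction coefficient is positive, and its linearization must come from a solution of the stationary balances.

The first contribution is a family of reactors whose limiting growth rate is, in dimensionless units,
$$
-\frac{\omega^2}{2}+\frac1{2\omega}\int_0^\infty g(\tau)\sin\omega\tau\,d\tau,
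\qquad \omega^2=1+\kappa_j(1+\bar\gamma).
$$
Here $\kappa_j$ is the jacket coefficient, $\bar\gamma$ is the mean gain, and $g\ge0$ is the rescaled reaction coefficient of a weakly reacting entrance section. The gain sets the frequency of a thermochemical oscillation. The entrance section acts as a delay line that damps some frequencies and excites others, as in the stability switches of delay equations (Cooke and Grossman, 1982). The formula shows that the growth rate can approximate any continuous function on a bounded range of gains (Theorem 7).

The second contribution is an exact description of the possible sets of non-stabilizing constant gains: they are the finite unions of compact intervals (Theorem 8). Necessity follows from a standard high-gain argument and analyticity. The new part is that every such set occurs.

Both constructions use a large ratio of heat conduction to dispersion. Theorem 9 shows that repeated switching does not need this. For any Péclet numbers, including equal ones, some reactor with a large jacket coefficient has arbitrarily many switches. All results concern the linearized closed loop and asymptotic parameter regimes. They do not contradict the conditional estimates of Zhou (2026a) and make no claim about its numerical benchmark.

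Section 2 defines the growth rate and proves the necessary condition. Section 3 introduces the reactor family, Section 4 proves the realization theorems, and Section 5 treats prescribed transport coefficients.

## 2. Linearized Reactor Under Jacket Feedback

### 2.1. Reactor model and feedback

The mechanical subsystem of the model is autonomous. When the density $\rho$ and the mass flux $m>0$ take their constant stationary values, the temperature $T$ and the reactant fraction $\alpha$ satisfy
$$
\begin{aligned}
\rho\,\partial_t\alpha+\partial_z(m\alpha+J)&=-r,\\
\rho\,\partial_tu_{tc}+\partial_z(mu_{tc}+A_rJ+q)&=\kappa_j(T_j-T)
\end{aligned}\tag{1}
$$
on $[0,L]$. The constitutive laws are
$$
J=-M_d\,\partial_zA_r,\qquad M_d=\frac{D\rho\alpha(1-\alpha)}{R_sT},\qquad q=-k\,\partial_zT,
$$
$$
r=k_0e^{-E_a/(RT)}\rho\alpha\bigl(1-e^{-A_r/(R_sT)}\bigr).
$$
The two total fluxes in (1) are prescribed at $z=0$, and $J=q=0$ at $z=L$.

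Regard the specific energy $u_{tc}$ and the affinity $A_r$ as functions of $(T,\alpha)$, and write $A_T,A_\alpha$ for the derivatives of $A_r$. The ideal-mixture closure gives
$$
\partial_Tu_{tc}=c_p>0,\qquad \partial_\alpha u_{tc}=A_r-TA_T=:h_r,\qquad A_\alpha=\frac{R_sT}{\alpha(1-\alpha)} .
$$
In particular, $r=k_+(T)\alpha-k_-(T)(1-\alpha)$ with $k_\pm>0$, so $r_\alpha>0$.

A *reactor* means a choice of the model constants, with $D,k,\kappa_j,k_0>0$, together with a smooth jacket profile $T_{j,d}>0$ and a corresponding smooth subsonic stationary solution with $T_d>0$ and $0<\alpha_d<1$. The feedback is
$$
T_j=T_{j,d}-\Delta T_j\tanh\frac{\gamma(z)(T-T_d)}{\Delta T_j},
$$
with a continuous gain profile $\gamma\ge0$. Only its slope enters the linearization, so the results apply to every differentiable feedback with that slope.

### 2.2. Growth rate and non-stabilizing gains

Let $(\cdot,\cdot)$ and $\|\cdot\|$ denote the complex $L^2$ product and norm, and let $\vartheta=(\delta T,\delta\alpha)$. For test functions $\phi,\psi\in H^1$, the linearization of (1) reads
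$$
\rho(\partial_t\delta\alpha,\psi)-(m\,\delta\alpha+\delta J,\psi')+m\,\delta\alpha(L)\bar\psi(L)+(\delta r,\psi)=0,\tag{2}
$$
$$
\rho(\partial_t\delta u_{tc},\phi)-\bigl(m\,\delta u_{tc}+\delta(A_rJ+q),\phi'\bigr)+m\,\delta u_{tc}(L)\bar\phi(L)+\kappa_j\bigl((1+\gamma)\delta T,\phi\bigr)=0 .
$$
For $Y=(Y_1,Y_2)$, take $\phi=Y_1/T_d$ and $\psi=A_\alpha Y_2-h_rY_1/T_d$, and add the two equations. The result has the form
$$
\langle\partial_t\vartheta,Y\rangle_d+\mathfrak a_\gamma(\vartheta,Y)=0,\qquad
\langle\vartheta,\vartheta\rangle_d=\int_0^L\rho\Bigl[\frac{c_p}{T_d}|\delta T|^2+A_\alpha|\delta\alpha|^2\Bigr]dz .
$$
The principal part of $\mathfrak a_\gamma(\vartheta,\vartheta)$ is the integral of the positive definite expression
$$
\frac{k}{T_d}|\delta T'|^2+M_d|A_T\delta T'+A_\alpha\delta\alpha'|^2 .
$$
Apart from the gain term, all other terms, including the traces, are bounded by $C\|\vartheta\|_{H^1}\|\vartheta\|$. Hence, with constants independent of $\gamma$,
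$$
\begin{aligned}
\operatorname{Re}\mathfrak a_\gamma(\vartheta,\vartheta)&\ge c\|\vartheta\|_{H^1}^2-C\|\vartheta\|^2+\kappa_j\int_0^L\frac{\gamma}{T_d}|\delta T|^2dz,\\
|\operatorname{Im}\mathfrak a_\gamma(\vartheta,\vartheta)|&\le C\|\vartheta\|_{H^1}\|\vartheta\| .
\end{aligned}\tag{3}
$$
The linearization therefore generates an analytic semigroup on $L^2$, and its generator has compact resolvent. The growth bound is
$$
\Lambda(\gamma)=\sup\{\operatorname{Re}s:\ s\text{ is an eigenvalue}\}.
$$

**Lemma 1 (Stability of the complete linearization).** *The linearized closed loop, including the mechanical variables, is exponentially stable in $L^2$ if and only if $\Lambda(\gamma)<0$.*

*Proof.* If $\Lambda\ge0$, an eigenfunction with zero mechanical perturbation gives a solution that does not decay.

Let $\Lambda<0$. In the material form of the balances, the mechanical variables add a forcing whose norm in $(H^1)'$ is at most $C(\|\delta\rho\|+\|\delta m\|+|\delta\rho(0)|)$. Lemma 11 of Zhou (2026a) gives an energy $E_m$, equivalent to $\|\delta\rho\|^2+\|\delta m\|^2$, with $\dot E_m\le-c(E_m+|\delta\rho(0)|^2)$. The forcing is thus square integrable in time against a growing exponential weight.

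Let $\vartheta_1$ solve the forced equation with zero initial value and with the form $\mathfrak a_\gamma+C_0\langle\cdot,\cdot\rangle_d$. For large $C_0$, (3) gives $\|\vartheta_1(t)\|^2\le Ce^{-ct}E_m(0)$. The difference $\vartheta-\vartheta_1$ solves the original equation with the $L^2$ forcing $C_0\vartheta_1$. It decays exponentially by variation of constants. ∎

The set of non-stabilizing constant gains is
$$
\boxed{\mathcal U=\{\gamma\in[0,\infty):\Lambda(\gamma)\ge0\}.}
$$
Below, a compact interval may be a point, and a finite union may be empty.

**Proposition 2 (Necessary form of the gain set).** *For every reactor, $\mathcal U$ is a finite union of compact intervals.*

*Proof.* Let $Z$ be the set of pairs $(s,\gamma)$ such that $\gamma\ge0$ and $s$ is an eigenvalue with $\operatorname{Re}s\ge0$. For normalized eigenfunctions, (3) bounds $|s|$, $\|\vartheta\|_{H^1}$ and $\gamma\|\delta T\|^2$ uniformly on $Z$.

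Suppose that $\gamma$ is unbounded on $Z$. Passing to a subsequence gives a limit $(0,a)$, with $a\ne0$, that solves (2) with $\partial_t$ replaced by some $s$ with $\operatorname{Re}s\ge0$. For this limit, $\delta r=r_\alpha a$ and $\delta J=-\rho Da'+b_0a$, where $b_0$ is real and bounded. As in Kato's inequality, take $\psi=a(|a|^2+\epsilon^2)^{-1/2}$. Then $\operatorname{Re}(a'\bar\psi')\ge0$, while
$$
\operatorname{Re}(a\bar\psi')=\epsilon^2(|a|^2+\epsilon^2)^{-3/2}\operatorname{Re}(a\bar a')
$$
is dominated by $|a'|$ and tends to zero pointwise. Letting $\epsilon\to0$ yields
$$
\int_0^L(\rho\operatorname{Re}s+r_\alpha)|a|\,dz+m|a(L)|\le0,
$$
a contradiction. Thus $Z$ is bounded.

The eigenvalue problem is a two-point problem for a linear first-order system in $\vartheta$ and the two fluxes, with coefficients affine in $(s,\gamma)$. Its shooting determinant is entire, so $Z$ is a compact semianalytic subset of $\mathbb R^3$. The connected components of a semianalytic set form a locally finite family (Bierstone and Milman, 1988, Corollary 2.7). Hence $Z$ has finitely many components, and each projects onto a compact interval of gains. ∎

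## 3. A High-Activation-Energy Family of Reactors

Take equal heat capacities and equal reference entropies for the two species. Choose units in which $L$, $\rho$, $m$, $c_p$ and a reference temperature equal one. Then $1/D$ and $1/k$ are the mass and thermal Péclet numbers. The feed fraction $\alpha_{\rm in}\in(0,1)$ and the subsonic pressure law are arbitrary and remain fixed.

We use the scaling of Frank-Kamenetskii (1969). For $\beta>0$ and small $\varepsilon>0$, set
$$
h_r=\varepsilon\beta,\qquad R_s=\varepsilon^2,\qquad E_a/R=1/\varepsilon,\qquad k_0=e^{1/\varepsilon}.
$$
Then $u_{tc}=T+\varepsilon\beta\alpha$ up to a constant, and $A_r=\varepsilon\beta+\varepsilon^2T\ln\frac\alpha{1-\alpha}$. Write $T=1+\varepsilon\Theta$ and $T_j=1+\varepsilon\Theta_j$. Subtracting $h_r$ times the species balance from the energy balance turns (1) into
$$
\begin{aligned}
\alpha_t+(\alpha+J)_z&=-r,\\
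\Theta_t+(\Theta+Q)_z&=\beta r+\kappa_j(\Theta_j-\Theta),
\end{aligned}\tag{4}
$$
where
$$
J=-D\Bigl[\alpha_z+\frac{\varepsilon\,\alpha(1-\alpha)\Theta_z}{T}\ln\frac{\alpha}{1-\alpha}\Bigr],\qquad
Q=-k\Theta_z+\varepsilon TJ\ln\frac\alpha{1-\alpha},
$$
$$
r=e^{\Theta/T}\bigl[\alpha-(1-\alpha)e^{-\beta/(\varepsilon T)}\bigr].
$$
These equations are exact. Define the transport form
$$
\mathfrak t_d(f,\phi)=(df'-f,\phi')+f(1)\bar\phi(1).
$$
It satisfies $\operatorname{Re}\mathfrak t_d(f,f)=d\|f'\|^2+\tfrac12|f(0)|^2+\tfrac12|f(1)|^2$.

**Lemma 3 (Realization of a reaction coefficient).** *Let $D,k,\kappa_j,\beta>0$, and let $K$ be smooth and positive with $K'(1)=0$. Let $y$ solve*
$$
Dy''-y'=Ky,\qquad y(0)-Dy'(0)=\alpha_{\rm in},\qquad y'(1)=0.\tag{5}
$$
*For small $\varepsilon$, there is a reactor with $T_d=1+\varepsilon\ln K$, $\alpha_d=y+O(\varepsilon)$ and $T_{j,d}=1+O(\varepsilon)$. In the variables $\theta=\delta\Theta$ and $a=\delta\alpha$, its eigenvalue problem is*
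$$
\begin{aligned}
\bigl([s+\kappa_j(1+\gamma)]\theta,\phi\bigr)+\mathfrak t_k(\theta,\phi)-\beta\bigl(K(a+y\theta),\phi\bigr)&=0,\\
s(a,\psi)+\mathfrak t_D(a,\psi)+\bigl(K(a+y\theta),\psi\bigr)&=0,
\end{aligned}\tag{6}
$$
*up to a form that is independent of $s$ and $\gamma$ and is bounded by $C\varepsilon\|(\theta,a)\|_{H^1}\|(\phi,\psi)\|_{H^1}$.*

*Proof.* Problem (5) is coercive and hence uniquely solvable. Integrating $(e^{-z/D}y')'=D^{-1}Ke^{-z/D}y$ backward from $z=1$ shows that $y>0$ and that $y'<0$ on $[0,1)$. Thus $0<y<\alpha_{\rm in}$.

Fix $\Theta_d=\ln K$, and extend $e^{-\beta/(\varepsilon T)}$ by zero for $\varepsilon\le0$. The stationary species equation and its boundary conditions define a $C^1$ map of $(\alpha,\varepsilon)\in C^2[0,1]\times\mathbb R$ near $(y,0)$. Its derivative in $\alpha$ at that point is the invertible operator of (5). The implicit function theorem gives $\alpha_d=y+O(\varepsilon)$ in $C^2$, and $\alpha_d$ is smooth by the equation.

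The outlet condition $q=0$ holds because $K'(1)=0$. Define $\Theta_{j,d}$ by the stationary thermal equation in (4), and prescribe the inlet energy flux of this profile. Then $\Theta_{j,d}=O(1)$, so $T_{j,d}>0$ for small $\varepsilon$. Finally, the coefficients of the linearizations of $J$, $Q$ and $r$ differ from their values at $\varepsilon=0$ by $O(\varepsilon)$ uniformly. This gives (6). ∎

## 4. Prescribed Growth Rates and Gain Sets

In this section $\kappa_j>0$ is arbitrary and fixed. Write
$$
\bar\gamma=\int_0^1\gamma\,dz,\qquad \kappa=\kappa_j(1+\bar\gamma),\qquad \tilde\kappa(z)=\kappa_j\bigl(\gamma(z)-\bar\gamma\bigr).
$$

### 4.1. Reduction to a scalar characteristic function

Strong conduction makes the temperature perturbation nearly uniform, and weak dispersion makes the reactant move in plug flow. The next lemma justifies this familiar reduction with an error that is uniform in the frequency and in the mean gain. For $B=\beta\alpha_{\rm in}$, put
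$$
\Psi(s)=B\int_0^1K(z)\,e^{-\int_0^zK}\,[1-U(z,s)]\,dz,\qquad
U(z,s)=\int_0^zK(z-\tau)e^{-s\tau}d\tau .
$$

**Lemma 4 (Uniform scalar reduction).** *Let $K\ge0$ be piecewise continuous and constant near $z=1$, and let $B,\sigma,G,\delta>0$. There is a reactor, with $|T_d-1|<\delta$ and $|T_{j,d}-1|<\delta$, that has the following property. For every $\tilde\kappa$ of mean zero with $|\tilde\kappa|\le\kappa_jG$, the eigenvalues in $\operatorname{Re}s\ge-\sigma$ are the zeros of a function $E(s,\kappa)$. This function is holomorphic on $\mathbb H=\{\operatorname{Re}s\ge-\sigma,\ \operatorname{Re}\kappa\ge0\}$ and satisfies*
$$
\sup_{\mathbb H}\bigl|E(s,\kappa)-[s+\kappa+1-\Psi(s)]\bigr|<\delta .
$$

*Proof.* The function $\Psi$ depends continuously on $K\in L^1$, uniformly for $\operatorname{Re}s\ge-\sigma$. After mollifying $K$ and adding a small constant, we may assume that Lemma 3 applies. Take $D=\nu$ and $k=1/\nu$. Given $\nu$, take $\varepsilon$ so small that the temperature bounds hold and the error form in Lemma 3 has norm at most $\nu^2$. The constants below are independent of $\nu$, $\tilde\kappa$ and $(s,\kappa)\in\mathbb H$.

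Let $w=e^{-\ell z}$ with $\ell=4(\sigma+1)$. Integration by parts gives
$$
\operatorname{Re}\mathfrak t_\nu(a,wa)=\nu\!\int\! w|a'|^2+\frac{\ell(1-\nu\ell)}2\!\int\! w|a|^2+\frac{1+\nu\ell}2|a(0)|^2+\frac{1-\nu\ell}2w(1)|a(1)|^2 .
$$
For $\nu\ell\le1/2$, it follows that
$$
\operatorname{Re}\bigl[((s+K)a,wa)+\mathfrak t_\nu(a,wa)\bigr]\ge e^{-\ell}\bigl(\nu\|a'\|^2+\|a\|^2\bigr).\tag{7}
$$

For $X=(\theta,a)$ and $Y=(\phi,\psi)$, let $\mathfrak q(X,Y)$ be the sum of the two equations (6), including the error form, with $\psi$ replaced by $w\psi$. Define
$$
V_0=\Bigl\{X\in H^1\times H^1:\int_0^1\theta=0\Bigr\},\qquad
\|X\|_\nu^2=\nu^{-1}\|\theta'\|^2+\nu\|a'\|^2+\|a\|^2 .
$$
On $V_0$, we have $\|\theta\|_\infty\le\sqrt\nu\|X\|_\nu$ and $\|X\|_{H^1}\le C\nu^{-1/2}\|X\|_\nu$. With (7), these bounds give
$$
\operatorname{Re}\mathfrak q(X,X)\ge c\|X\|_\nu^2\qquad(X\in V_0)
$$
for small $\nu$.

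Let $e=(1,0)$. By the Lax–Milgram theorem, there is a unique $X_*\in e+V_0$ with $\mathfrak q(X_*,Y)=0$ for all $Y\in V_0$. It depends holomorphically on $(s,\kappa)$. Set $E=\mathfrak q(X_*,e)$. No eigenfunction lies in $V_0$, so $s$ is an eigenvalue exactly when $E=0$.

To evaluate $E$, let $y_0=\alpha_{\rm in}e^{-\int_0^zK}$. Then
$$
\mathfrak t_\nu(y-y_0,\psi)+(K(y-y_0),\psi)=-\nu(y_0',\psi'),
$$
and (7) gives $\|y-y_0\|\le C\sqrt\nu$. The function $a_0=-y_0U$ solves
$$
a_0'+(s+K)a_0=-Ky_0,\qquad a_0(0)=0 .
$$
It is bounded in $H^1$ uniformly in $s$, because $U_z=K(0)e^{-sz}+\int_0^zK'(z-\tau)e^{-s\tau}d\tau$.

Let $X_0=(1,a_0)$. For $Y\in V_0$, the term $(s+\kappa)(1,\phi)$ vanishes. Up to the error form,
$$
\mathfrak q(X_0,Y)=\bar\phi(0)+\bigl(\tilde\kappa-\beta K(a_0+y),\phi\bigr)+\nu\bigl(a_0',(w\psi)'\bigr)+\bigl(K(y-y_0),w\psi\bigr).
$$
Hence $|\mathfrak q(X_0,Y)|\le C\sqrt\nu\|Y\|_\nu$, and coercivity gives $\|X_*-X_0\|_\nu\le C\sqrt\nu$.

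For $X\in V_0$, the expression $\mathfrak q(X,e)$ contains neither $s$ nor $\kappa$ and is bounded by $C\|X\|_\nu$. Therefore
$$
E=\mathfrak q(X_0,e)+O(\sqrt\nu)=s+\kappa+1-\beta\int_0^1K(y_0+a_0)\,dz+O(\sqrt\nu).
$$
Since $\beta\int_0^1K(y_0+a_0)\,dz=\Psi(s)$, it remains only to take $\nu$ small. ∎

### 4.2. A sine-transform formula for the growth rate

For a continuous function $g\ge0$ with compact support in $[0,\infty)$, define
$$
\boxed{
\Lambda^g(\gamma)=-\frac{\omega^2}2+\frac1{2\omega}\int_0^\infty g(\tau)\sin\omega\tau\,d\tau,\qquad
\omega=\omega(\gamma)=\sqrt{1+\kappa_j(1+\gamma)} .}\tag{8}
$$

**Proposition 5 (Limiting growth rate).** *Let $G>0$ satisfy $\omega(G)^2>4\|g\|_{L^1}+2$. There is a sequence of reactors, with $T_d,T_{j,d}\to1$ uniformly, whose growth rates $\Lambda_n$ have the following properties.*

1. *$\Lambda_n(\gamma)-\Lambda^g(\bar\gamma)\to0$ uniformly over all gain profiles with values in $[0,G]$.*
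2. *For constant gains, $\Lambda_n\to\Lambda^g$ in $C^2[0,G]$.*
3. *For large $n$, $\Lambda_n(\gamma)<0$ for every constant $\gamma\ge G$.*

*If $g$ ranges over a compact set of such functions in a finite-dimensional space, the reactors can be chosen so that these statements hold uniformly and $g\mapsto\Lambda_n\in C^2[0,G]$ is continuous for large $n$.*

*Proof.* Let $\hat g(\zeta)=\int_0^\infty g(\tau)e^{-\zeta\tau}d\tau$. For $n$ so large that $g$ vanishes beyond $n/2$, choose
$$
K(z)=\begin{cases}n^{-2}g\bigl(n(\tfrac12-z)\bigr),&z<\tfrac12,\\ n^2,&z\ge\tfrac12,\end{cases}
\qquad B=n^2e^{\mu},\qquad \mu=\int_0^{1/2}K=n^{-3}\hat g(0).
$$
Fix $\sigma>2+\max_{[0,G]}|\Lambda^g|$. The following estimates are uniform for $\operatorname{Re}s\ge-\sigma$.

The first half of the reactor contributes $B[\mu+O(\mu^2)]=\hat g(0)/n+O(n^{-4})$ to $\Psi$. At $z=\frac12+x$,
$$
U=n^{-3}\hat g(s/n)e^{-sx}+n^2\int_0^xe^{-s\tau}d\tau .
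$$
The second half contributes $n^4\int_0^{1/2}e^{-n^2x}(1-U)\,dx$. Extending this integral to infinity causes an exponentially small error and gives
$$
\frac{n^2s-n\hat g(s/n)}{n^2+s}.
$$
Apply Lemma 4 with $\delta=n^{-4}$, and write $\omega^2=1+\kappa$. The resulting reactor has
$$
E=\omega^2+\frac{s^2}{n^2+s}+\varrho,\qquad
\varrho=\frac1n\Bigl[\frac{n^2\hat g(s/n)}{n^2+s}-\hat g(0)\Bigr]+R_n,\tag{9}
$$
where $R_n$ is holomorphic and $O(n^{-4})$ on $\mathbb H$. At a zero of $E$,
$$
s^2+Ws+Wn^2=0,\qquad W=\omega^2+\varrho .\tag{10}
$$

*Gains with values in $[0,G]$.* Here $\omega$ is bounded and $\varrho=O(1/n)$. By (10), every zero satisfies $s=\pm in\omega+O(1)$. The spectrum is symmetric under conjugation, so it suffices to consider $s=in\omega+\lambda$ with $\lambda$ bounded. With $\zeta=i\omega+\lambda/n$, (9) becomes
$$
\Phi_n(\lambda,\omega):=nE=\frac{2i\omega\lambda+\lambda^2/n+\omega^2\zeta+\hat g(\zeta)}{1+\zeta/n}-\hat g(0)+nR_n .
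$$
On bounded subsets of $\operatorname{Re}\lambda\ge-\sigma$, this converges uniformly to
$$
\Phi(\lambda,\omega)=2i\omega\lambda+i\omega^3+\hat g(i\omega)-\hat g(0).
$$
The only zero $\lambda_\infty(\omega)$ of $\Phi$ has real part $\Lambda^g(\bar\gamma)>2-\sigma$. For large $n$, all zeros under consideration therefore lie in $|\lambda-\lambda_\infty|<1$. By Rouché's theorem, that disc contains exactly one zero $\lambda_n$. It is simple, and $\lambda_n\to\lambda_\infty$ uniformly. Thus $\Lambda_n=\operatorname{Re}\lambda_n$, which proves the first property.

For constant gains, $\tilde\kappa=0$. The points $(s,\kappa)$ corresponding to these discs have distance at least $\min(1,\kappa_j)$ from $\partial\mathbb H$. Cauchy's estimates bound the derivatives of $R_n$ there by $O(n^{-4})$. Each derivative in $\omega$ costs a factor $O(n)$, so $nR_n=O(1/n)$ in $C^2$ as a function of $(\lambda,\omega)$. Hence $\Phi_n\to\Phi$ in $C^2$. Implicit differentiation proves the second property.

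*Constant gains $\gamma\ge G$.* Let $M=2\|g\|_{L^1}+1$, so that $\omega^2>2M$. Suppose that $E$ vanishes at some $s$ with $\operatorname{Re}s\ge0$. For large $n$, (9) gives $|\varrho|\le M/n$. Hence $|W|\ge1$ and $s\ne0$. Equation (10) gives
$$
\operatorname{Re}\frac sW=-1-n^2\operatorname{Re}\frac1s\le-1,\qquad |s|\le|W|+n|W|^{1/2}.
$$
Since $\operatorname{Re}(s/\omega^2)\ge0$, we obtain the contradiction
$$
1\le\Bigl|\frac sW-\frac s{\omega^2}\Bigr|=\frac{|s||\varrho|}{|W|\omega^2}\le\frac{(1+n)M}{n\omega^2}<1 .
$$
This proves the third property.

*Compact families.* All estimates above are uniform over the family. For each $n$, use one mollifier, one added constant, and one pair $(\nu,\varepsilon)$ for all its members. The stationary profile and the form $\mathfrak q$ then depend continuously on $g$. So does $E$, locally uniformly and hence with its derivatives. The simple zero $\lambda_n$ inherits this continuity in $C^2$. ∎

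For example, take $\kappa_j=1$ and let $g$ concentrate a mass $20$ at $\tau=\pi$. This describes one warm spot upstream of the main reaction zone. Formula (8) tends to
$$
-\frac{\omega^2}{2}+\frac{10\sin\pi\omega}{\omega},\qquad\omega^2=2+\gamma .
$$
Its value is about $-7.8$ at $\gamma=0$ and about $+0.8$ at $\gamma=4.3$, the slope used in the simulations of Zhou (2026a).

### 4.3. Realization theorems

The physical constraint $g\ge0$ does not restrict what (8) can approximate.

**Lemma 6 (Approximation by nonnegative kernels).** *Let $f\in C^\infty[0,\infty)$ equal $-\omega(\gamma)^2/2$ for large $\gamma$, and let $\delta>0$. There is a smooth, compactly supported $g\ge0$ on $[0,\infty)$ with $\|\Lambda^g-f\|_{C^2[0,\infty)}<\delta$. If $f$ depends affinely on a parameter in a compact finite-dimensional ball, then $g$ can be chosen affine in that parameter.*

*Proof.* Extend $F(\omega)=2\omega f+\omega^3$ from $[\omega(0),\infty)$ to an odd function in $C_c^\infty(\mathbb R)$. Then
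$$
g_0(\tau)=\frac2\pi\int_0^\infty F(\omega)\sin\omega\tau\,d\omega
$$
is an odd Schwartz function with sine transform $F$. Choose $M\ge\sup|g_0'|$ and an even cutoff $\chi\in C_c^\infty(\mathbb R)$, with $\chi\ge0$ and $\chi=1$ near zero. For $\tau\ge0$, set
$$
g(\tau)=\bigl(g_0(\tau)+M\tau\bigr)\chi(\tau/\ell)\ge0 .
$$
As $\ell\to\infty$, the sine transform of $g_0\chi(\cdot/\ell)$ tends to $F$ in the Schwartz topology. The sine transform of $\tau\chi(\tau/\ell)$ is $\ell^2S(\ell\omega)$, where $S$ is the sine transform of the odd test function $\tau\chi(\tau)$. Since $S$ is a Schwartz function, this term tends to zero with all derivatives, uniformly for $\omega\ge1$. The derivatives of $\omega(\gamma)$ are bounded, so the estimate holds for large $\ell$.

For an affine family, extend $F$ affinely in the parameter and use common values of $M$ and $\ell$. ∎

**Theorem 7 (Arbitrary dependence of the growth rate on the gain).** *Let $\kappa_j,G,\delta>0$, and let $f:[0,G]\to\mathbb R$ be continuous. There is a reactor with jacket coefficient $\kappa_j$, and with $|T_d-1|<\delta$ and $|T_{j,d}-1|<\delta$, such that*
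$$
\boxed{|\Lambda(\gamma)-f(\bar\gamma)|<\delta}
$$
*for every gain profile with values in $[0,G]$.*

*Proof.* Approximate $f$ uniformly by a smooth function, and extend that function so that Lemma 6 applies. Enlarge $G$ until the resulting kernel satisfies the hypothesis of Proposition 5. Then use the first property in that proposition. ∎

**Theorem 8 (Characterization of the non-stabilizing gains).** *Let $\kappa_j>0$. A set $\mathcal U\subset[0,\infty)$ is the set of non-stabilizing constant gains of some reactor with jacket coefficient $\kappa_j$ if and only if it is a finite union of compact intervals. The reactor can be chosen with $\Lambda>0$ in the interior of each nondegenerate component.*

*Proof.* Necessity is Proposition 2. Conversely, let $\mathcal U$ be the disjoint union of the intervals $[a_i,b_i]$, $1\le i\le N$, and put
$$
P(\gamma)=\prod_{i=1}^N(\gamma-a_i)(\gamma-b_i).
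$$
Then $\mathcal U=\{\gamma\ge0:P(\gamma)\le0\}$, and the zeros of $P$ have multiplicity at most two.

Let $\mathcal B$ be the closed unit ball in the space of real polynomials of degree less than $2N$. Choose $G>0$ so large that $P-p\ge1$ on $[G,\infty)$ for all $p\in\mathcal B$. Take a smooth, compactly supported cutoff $0\le\chi\le1$ equal to one on $[0,G]$, and set
$$
f_p=\chi\,(p-P)-(1-\chi)\,\omega^2/2 .
$$
Then $f_p\le-1/2$ on $[G,\infty)$.

Let $0<\delta<1/2$. Lemma 6 and Proposition 5 give a number $G_1\ge G$ and reactors indexed by $p\in\mathcal B$, whose growth rates $\Lambda_p$ are negative on $[G_1,\infty)$. The error $e_p=\Lambda_p-f_p$ depends continuously on $p$ in $C^2[0,G_1]$ and has norm less than $\delta$ there. In particular, $\Lambda_p<0$ on all of $[G,\infty)$.

Let $\mathcal I$ denote Hermite interpolation at the zeros of $P$, counted with multiplicity. For small $\delta$, the map $p\mapsto-\mathcal Ie_p$ sends $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point. For this $p$, the function
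$$
\Lambda_p+P=e_p-\mathcal Ie_p
$$
is $O(\delta)$ in $C^2[0,G]$ and vanishes at the zeros of $P$ to at least the same order. Taylor's theorem gives
$$
|\Lambda_p+P|\le C\delta|P|\quad\text{on }[0,G],
$$
where $C$ depends only on $P$ and $G$. If $C\delta<1$, then $\Lambda_p$ and $-P$ have the same zeros and the same signs on $[0,G]$. ∎

**Corollary 1 (Limits of the coercivity condition).** *Let $0<\gamma_-<G$ and $\delta>0$.*

*(a) Some reactor has $\Lambda<0$ with a fixed jacket, but $\Lambda>0$ for every gain profile with $\gamma\le G$ and $\bar\gamma\ge\gamma_-$.*

*(b) Some reactor has $\Lambda<0$ for every constant gain outside $[G,G+\delta]$, although Assumption 1 of Zhou (2026a) fails for every profile $\gamma\le G$. So does every other sufficient condition for $\Lambda<0$ that persists when the gain is increased pointwise.*

*Proof.* For (a), apply Theorem 7 with $f(0)=-1$ and $f=1$ on $[\gamma_-,G]$.

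For (b), apply Theorem 8 with $\mathcal U=[G,G+\delta]$. If a persistent condition held for some $\gamma\le G$, it would hold for the constant gain $G$, which is not stabilizing. Assumption 1 is sufficient by Theorem 13 of Zhou (2026a). It is persistent because
$$
\mathfrak D_{\gamma_2}-\mathfrak D_{\gamma_1}=\kappa_j\int_0^1\frac{\gamma_2-\gamma_1}{T_d}(\delta T)^2dz .\qquad∎
$$

## 5. Stability Switches for Given Transport Coefficients

The delay mechanism of Section 4 uses a large ratio $k/D$. For fixed $D$ and $k$, switching can instead be produced by pairs of narrow hot zones that compete for reactant.

### 5.1. Persistence of the sign of the growth rate

We use the following standard perturbation argument. Consider a sequence of forms on a fixed product of $L^2$ spaces over bounded intervals. Suppose that, after a common shift, they are sectorial and $H^1$-coercive with uniform constants. Suppose also that, for weakly convergent right-hand sides, every weak $H^1$ limit of the solutions solves a given coercive limit problem, possibly posed on a closed subspace.

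By Rellich's theorem, the solutions then converge strongly in $L^2$. Hence the compact resolvents converge in norm to the limit resolvent, extended by zero. Nonzero eigenvalues of compact operators are stable under norm convergence (Kato, 1976, Chapter IV, §3). The common sector confines all eigenvalues with $\operatorname{Re}s\ge-1$ to a compact set. A strict inequality $\Lambda<0$ or $\Lambda>0$ for the limit therefore holds for all sufficiently late members of the sequence. We call this *persistence*.

### 5.2. Construction by pairs of hot zones

**Theorem 9 (Repeated switching at arbitrary Péclet numbers).** *Let $D,k>0$ and $N\ge1$. For every sufficiently large $\kappa_j$, there are a reactor with these coefficients and constant gains $0=\gamma_0<\gamma_1<\dots<\gamma_{2N}$ such that*
$$
\boxed{\Lambda(\gamma_i)<0\ \text{ for even }i,\qquad \Lambda(\gamma_i)>0\ \text{ for odd }i.}
$$

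*Proof.* **Step 1: one pair.** For $\operatorname{Re}\zeta\ge0$ and real $\xi$, let
$$
F(\zeta,\xi)=\sqrt{2\zeta}\,(p-3)(p+1)+5(p+1)+(p-3),\qquad p=\zeta+\xi .
$$
If $\xi>3$, then $F/[(p-3)(p+1)]$ has positive real part, so $F$ has no zero.

For $\xi=0$, put $w=\sqrt{2\zeta}$, so that $|\arg w|\le\pi/4$. Then
$$
4F=(w^2-2w+2)(w^3+2w^2-2w+4).
$$
The cubic has a root in $(-3.1,-3)$. Its other two roots have sum in $(1,1.1)$ and product greater than $1$, so they lie outside this sector. Thus the only zeros of $F(\cdot,0)$ are $\zeta=\pm i$.

At $(i,0)$, we have $F_\zeta=i-1$ and $F_\xi=2$. The zero therefore moves with velocity
$$
\frac{d\zeta}{d\xi}=1+i .
$$
The zeros remain bounded for bounded $\xi$. Hence there is $\xi_0\in(0,1/2)$ such that $F$ has no zero for $-2\xi_0\le\xi<0$ and has a zero with $\operatorname{Re}\zeta>0$ for $\xi=\xi_0$.

**Step 2: $N$ pairs.** Fix $0<z_1<\dots<z_N<1$. For $u\in H^1$ and scalars $\theta_{l\pm}$, consider
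$$
\begin{aligned}
s(u,\psi)+\mathfrak t_D(u,\psi)+\sum_{l,\pm}\eta_{l\pm}\theta_{l\pm}\bar\psi(z_l)&=0,\\
(s+x-b_{l\pm})\theta_{l\pm}&=\eta_{l\pm}u(z_l),
\end{aligned}\tag{11}
$$
where $x\ge0$ is the added damping. With $\mu_l=n(4/\xi_0)^l$, choose
$$
b_{l+}=(2\xi_0+3)\mu_l,\qquad b_{l-}=(2\xi_0-1)\mu_l,\qquad
\eta_{l-}=(2D\mu_l^{3})^{1/4},\qquad \eta_{l+}=\sqrt5\,\eta_{l-} .
$$

For $\operatorname{Re}s\ge0$, the values $u(z_l)$ determine $u$ on each subinterval. Let $\Gamma(s)$ be the matrix that maps these values to the jumps of $-Du'$ at the points $z_l$. The characteristic exponents are $(1\pm\sqrt{1+4Ds})/(2D)$. Hence $\Gamma(s)-\sqrt{1+4Ds}\,I$ is exponentially small in $|s|^{1/2}$ for large $|s|$, and
$$
\Gamma(s)=2\sqrt{Ds}\,I+O(1)
$$
uniformly in the closed right half-plane. The eigenvalues of (11) there are the zeros of
$$
\prod_{l,\pm}(s+x-b_{l\pm})\cdot\det\Bigl[\Gamma(s)+\operatorname{diag}_l\sum_\pm\frac{\eta_{l\pm}^2}{s+x-b_{l\pm}}\Bigr],
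$$
in which the singularities are removable.

Fix $x/n$ and let $n\to\infty$. There are no zeros with $|s|/n$ large, because $2\sqrt{Ds}\,I$ then dominates the matrix. After division by $\prod_l\sqrt{2D}\,\mu_l^{5/2}$, the expression converges, uniformly for bounded $s/n$, to
$$
\prod_{l=1}^NF\bigl(s/\mu_l,\ x/\mu_l-2\xi_0\bigr).
$$
Take the increasing values $x_0=0$, $x_{2l-1}=3\xi_0\mu_l$ and $x_{2l}=4\mu_l$. At even indices, every second argument lies in $[-2\xi_0,-\xi_0]\cup(3,\infty)$. At odd indices, one of them equals $\xi_0$. By Step 1 and Hurwitz's theorem, for large $n$ the growth rate of (11) is negative at the even indices and positive at the odd ones. Fix such an $n$.

**Step 3: zones of positive width.** For small $\delta$, place disjoint closed intervals $I_{l\pm}$ within $O(\delta)$ of $z_l$, with lengths $\pi^2\eta_{l\pm}^2\delta/8$. Set $\eta=\delta^{-1/2}$ and
$$
b(z)=b_{l\pm}+\frac{k\pi^2}{|I_{l\pm}|^2}+\frac1{4k}\qquad\text{on }I_{l\pm}.
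$$
Consider
$$
\begin{aligned}
((s+x-b)\theta,\phi)+\mathfrak t_k(\theta,\phi)-\eta(u,\phi)&=0,\\
s(u,\psi)+\mathfrak t_D(u,\psi)+\eta(\theta,\psi)&=0,
\end{aligned}\tag{12}
$$
first with $\theta,\phi\in H^1$ vanishing outside the intervals.

Parametrize $I=I_{l\pm}$ affinely by $\tau\in[0,1]$, and write $\theta=|I|^{-1/2}e^{(z-z_l)/(2k)}f(\tau)$. The first equation becomes
$$
(s+x-b_{l\pm})f-k|I|^{-2}(f''+\pi^2f)=\frac{\pi\eta_{l\pm}}{\sqrt8}\,e^{-(z-z_l)/(2k)}u,\qquad f(0)=f(1)=0 .
$$
The interval contributes
$$
\frac{\pi\eta_{l\pm}}{\sqrt8}\int_0^1e^{(z-z_l)/(2k)}f\,\bar\psi\,d\tau
$$
to the second equation.

In the quadratic form, both couplings are bounded by $C\|f\|\|u\|_{H^1}$ uniformly in $\delta$. The singular term $k|I|^{-2}(\|f'\|^2-\pi^2\|f\|^2)$ is real and nonnegative. The shifted forms are therefore uniformly sectorial and $H^1$-coercive. As $\delta\to0$, the singular term forces every limit of $f$ to have the form $\theta_{l\pm}\sqrt2\sin\pi\tau$, while $u$ converges uniformly along subsequences. Testing with $\sqrt2\sin\pi\tau$, whose integral is $\sqrt8/\pi$, identifies the limit problem as (11). By persistence, we can fix $\delta$ so that all $2N+1$ signs are retained.

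Next, extend $b$ to a sequence of smooth functions on $[0,1]$. Choose them uniformly bounded above, constant near $z=1$, and tending to $-\infty$ locally uniformly outside the intervals. Allow all $\theta,\phi\in H^1$ in (12). The shifted forms are again uniformly sectorial and coercive, and every limit of $\theta$ vanishes outside the intervals. Persistence gives a smooth $b$ for which the unrestricted problem (12) has the required signs. Fix this $b$.

**Step 4: the reactor.** For large $\kappa_j$, set $\beta=\kappa_j^2/(\eta^2\alpha_{\rm in})$. Let $y$ solve
$$
Dy''-y'=(\kappa_j+b)/\beta
$$
with the boundary conditions in (5). Then $y=\alpha_{\rm in}+O(1/\kappa_j)$. The function $K=(\kappa_j+b)/(\beta y)$ is smooth and positive, with $K'(1)=0$ and $K=O(1/\kappa_j)$, and (5) holds.

In (6), substitute $\gamma=x/\kappa_j$ and $a=\alpha_{\rm in}\eta u/\kappa_j$, and divide the species equation by $\alpha_{\rm in}\eta/\kappa_j$. Since
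$$
\kappa_j(1+\gamma)-\beta Ky=x-b,
$$
the result is (12), up to multiplication operators of norm $O(1/\kappa_j)$. The signs persist for all large $\kappa_j$. For each such $\kappa_j$, they persist again for the reactor of Lemma 3 when $\varepsilon$ is small. Take $\gamma_i=x_i/\kappa_j$. ∎

Theorem 9 controls the number of switches but not their location. The gains $\gamma_i$ that it produces are of order $1/\kappa_j$.

## 6. Conclusion

Monotone jacket feedback always increases the relative-energy dissipation, but this places no monotonicity constraint on linearized stability. Over the reactor class, the non-stabilizing constant gains form exactly the finite unions of compact intervals. On a bounded range, the growth rate can approximate any continuous function of the mean gain. Arbitrarily many switches also occur for every choice of Péclet numbers when the jacket coefficient is large.

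The coercivity hypothesis of Zhou (2026a) therefore cannot be replaced by open-loop stability. Nor can a better storage function turn it into a necessary and sufficient condition, as long as the resulting condition persists under increasing gain.

The constructions are asymptotic and do not locate the switching within a given industrial parameter range. It remains open whether every gain set in Theorem 8 can be realized with fixed Péclet numbers, and which nonlinear regimes appear in the unstable intervals.
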